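# A Cubic Lower Bound for Exact Angle-based Outlier Detection over the Reals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pham and Pagh (KDD '12) rank the points of a data set by their variance of angles, and estimate all $n$ scores to any fixed additive error in near-linear time. We show that no subcubic algorithm can remove the error. Already in $\mathbf R^3$, naming a point of smallest score takes $\Omega(n^3)$ operations for deterministic and zero-error randomized algorithms. Computing all scores takes $\Omega(n^3)$ operations even with bounded error probability. Both bounds are unconditional, and both are tight for $3\le d\le n$. They hold for real inputs, in computation trees with arithmetic, roots, exp, log, arccos and any other gates of bounded fan-in definable in $\mathbf R_{\mathrm{an,exp}}$. They persist for a sufficiently small additive error, which depends on $n$ and the gate set and which we do not make explicit.

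**Keywords:** outlier detection, angle-based, lower bounds, computation trees, o-minimality

## 1. INTRODUCTION

Seen from an outlier, the rest of a data set occupies a narrow range of directions. Kriegel, Schubert and Zimek [11] turned this observation into a score built from weighted cosines. Pham and Pagh [14] replaced the weighted cosines by the angles themselves, obtaining the variance of angles (VOA). Angles can be estimated with random hyperplanes, and their algorithm FastVOA approximates all $n$ scores of a set in $\mathbf R^d$ within $\varepsilon$ in time $\tilde O(nd/\varepsilon^2+n/\varepsilon^4)$. Direct evaluation takes cubic time.

There are reasons to hope for a fast exact algorithm. In the plane, VOA can be computed in $O(n^2\log n)$ operations, and the original cosine score takes $O(n^2)$ operations in every fixed dimension (Section 5). Moreover, a user often wants only the strongest outlier. One could discard most points using cheap estimates and evaluate the few that remain, at quadratic cost each.

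In this paper we prove that, over the reals, every such exact method is cubic in the worst case once $d\ge3$. The input has $3n$ numbers and the output is a single index, yet $\Omega(n^3)$ operations are necessary, even for zero-error randomized algorithms. For computing all scores, the bound also covers algorithms that fail with constant probability. In particular, no subcubic version of FastVOA in our model has a running time independent of $\varepsilon$. We use no complexity hypothesis.

The main difficulty is that the index of the top outlier is locally constant almost everywhere, so differentiating the output reveals nothing. The boundary between two answers does not suffice either, since it involves only $O(n^2)$ angles. We therefore construct inputs on which $\Omega(n)$ points tie for first place. An interior-point argument then recovers the curvature of the set of ties from a single execution path.

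Section 2 reviews earlier work. Section 3 states the theorem and constructs the hard inputs, and Section 4 analyzes algorithms on them. Section 5 gives upper bounds for comparison, and Section 6 concludes.

## 2. RELATED WORK

Work on angle-based scores has concentrated on avoiding the cubic cost. Kriegel et al. [11] gave a nearest-neighbor heuristic and a filter-and-refine method. After FastVOA, Pham [13] proposed L1-depth as a substitute computable in quadratic time. We know of no earlier superlinear lower bound for VOA.

Lower bounds for decision problems over the reals usually count components or faces. Ben-Or's method [2] gives $\Omega(n\log n)$ for many geometric problems with algebraic gates. With transcendental gates, Grigoriev and Vorobjov [9] obtain $\Omega(\sqrt{\log N})$ for membership in a polyhedron with sufficiently many facets $N$. Rabin [15] examined a point where many constraints are tight, as we do, to show that $m$ analytic tests are needed to certify $m$ independent linear inequalities.

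For numerical outputs, Shamos and Yuval [17] showed that the mean distance among $n$ points requires quadratically many square roots; see also [8]. This is the closest classical analogue of our bound for computing scores. Recently, Saha et al. [16] proved bounds at the matrix multiplication exponent for evaluating transformers with exp and log gates. Lin and Myrisiotis [12] extended them to branching machines by fixing an execution on an open set. They note that this gives nothing for piecewise constant targets, and ask whether a natural target can be hard only because its piece must be located. The top outlier is such a target for machines that branch by comparisons. We do not cover their general bit-reading operations.

Several of our ingredients are classical. Bounding complexity by transcendence degree is treated in [4], and counting Taylor coefficients of superpositions goes back to Hilbert's thirteenth problem [10]. Bürgisser [3] used nearby level sets and limits to bound the approximative complexity of a factor of a polynomial. Our limit argument has a similar purpose in high codimension, and uses the barrier method of optimization [7].

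## 3. PROBLEM AND CONSTRUCTION

### 3.1 Variance of angles and the model

**DEFINITION 1** ([14]). *Let $p$ be one of $n$ distinct points, and let $\Theta_{apb}\in[0,\pi]$ be the angle between $a-p$ and $b-p$. With sums over the $N=\binom{n-1}2$ unordered pairs of other points, put*
$$\mu_p=\frac1N\sum\Theta_{apb},\qquad V(p)=\frac1N\sum\Theta_{apb}^2-\mu_p^2 .$$
*We call $V(p)$ the score of $p$. A top outlier is a point of minimum score.*

A set or function is *tame* if it is definable, with real parameters, in $\mathbf R_{\mathrm{an,exp}}$. This is the real field expanded by exp and by the restrictions of analytic functions to compact boxes [6]. Arithmetic, roots, exp, log, inverse trigonometric functions and all semialgebraic functions are tame. Sine and floor are tame on bounded intervals, but not on all of $\mathbf R$.

A *gate set* $G$ of fan-in $k$ is a finite set of tame functions $\mathbf R^k\to\mathbf R$. Partial functions are extended by zero. A *computation tree* starts with the input coordinates in registers. Each internal node does one of three things:

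- stores a real constant in a new register;
- stores the value of a gate on earlier registers;
- branches on the sign of a register.

A leaf outputs either an index or $n$ registers. The *cost* on an input is the number of internal nodes visited.

A *randomized algorithm* is a distribution over trees, with output and cost jointly measurable in the input and the randomness. A real RAM with these gates unrolls into this model if real values affect control and addresses only through comparisons. FastVOA is an example.

**THEOREM 2.** *For every $k$ there are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every gate set $G$ of fan-in $k$, there is $\varepsilon=\varepsilon(n,G)>0$ such that the following hold for $n$ distinct points in $\mathbf R^d$, for every $d\ge3$.*

*(a) Suppose that on every input, with probability 1, an algorithm returns a point $q$ with $V(q)\le\min_pV(p)+\varepsilon$. Then its expected cost on some input is at least $cn^3$.*

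*(b) Suppose that on every input, with probability at least $2/3$, an algorithm returns all scores within additive error $\varepsilon$. Then its expected cost on some input is at least $cn^3$.*

Exact algorithms are a special case. Padding with zero coordinates costs one constant node, so we work in $\mathbf R^3$. The third coordinate of a point is its *height*.

### 3.2 Technical Overview

Write $\operatorname{td}(v)$ for the transcendence degree over $\mathbf Q$ of the field generated by a list $v$ of numbers. Write $Jf(x)$ for the list of first and second partial derivatives of $f$ at $x$.

By the chain rule, the low-order derivatives of anything computed in $s$ steps are polynomials in $O(s+n)$ numbers. In contrast, the second derivatives of the scores reveal individual angles, and $\Omega(n^3)$ of these are algebraically independent. This leads to part (b).

For part (a), we split the coordinates as $(x,\theta)$ so that $\Omega(n)$ points tie for first place on a graph $\theta=\theta^*(x)$. We show that $\operatorname{td}J\theta^*(x)=\Omega(n^3)$ for almost every $x$. The inputs following one execution path lie essentially in a cone with its apex on this graph. We build a barrier function for the path and push its maximizer toward the apex. The maximizer's derivatives depend on $O(s+n)$ numbers and converge to $J\theta^*$.

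### 3.3 Preliminaries

#### 3.3.1 Transcendence

We use this consequence of Ax's theorem [1, Theorem 3].

**LEMMA 3.** *Let $y_1,\dots,y_M$ be complex-valued analytic functions on a connected open subset of $\mathbf R^r$, with no nontrivial rational linear combination constant. Then $\mathbf C(y_1,\dots,y_M,e^{y_1},\dots,e^{y_M})$ has transcendence degree at least $M$ over $\mathbf C$.*

**LEMMA 4.** *If $v$ is a limit of values of a fixed rational map over $\mathbf Q$ in $D$ variables, then $\operatorname{td}(v)\le D$.*

*Proof.* Any $D+1$ components of the map satisfy a nonzero polynomial over $\mathbf Q$. The relation passes to the limit. ∎

#### 3.3.2 Tame families

We use the following facts [5, 6].

- Anything defined from tame objects by a first-order formula is tame.
- *Analytic cell decomposition.* The domain of a tame function splits into finitely many analytic cells, on each of which the function is analytic. Each cell is the graph of an analytic map over an open cell in a coordinate subspace. An open cell is given by successive conditions $l_i(y_1,\dots,y_{i-1})<y_i<u_i(y_1,\dots,y_{i-1})$, whose bounds are tame and analytic, or infinite.
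- A tame set with empty interior has a closure of measure zero. A tame null subset of $\mathbf R$ is finite. A tame function of one variable has one-sided limits in $[-\infty,\infty]$.
- *Uniform finiteness.* The members of a tame family of subsets of $\mathbf R$ have boundedly many components.
- *Definable choice.* A tame family of nonempty sets has a tame selection.

By Fubini's theorem, these facts imply:

(F) If $\Sigma$ is a tame null set of pairs $(x,\varepsilon)$, then for almost every $x$ we have $(x,\varepsilon)\notin\overline\Sigma$ for all sufficiently small $\varepsilon>0$.

The next two lemmas are of a standard kind. We include their proofs.

**LEMMA 5.** *Let $Y(\xi,\varepsilon)$ be a tame family of subsets of a fixed cube in $\mathbf R^r$. Suppose $\sup_\xi\operatorname{vol}Y(\xi,\varepsilon)$ does not tend to $0$ as $\varepsilon\downarrow0$. Then there are a closed cube $Q$ of positive volume and a tame map $\xi(\varepsilon)$ with $Q\subseteq Y(\xi(\varepsilon),\varepsilon)$ for all small $\varepsilon$.*

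*Proof.* For $h>0$ put $Y_0=Y$ and $Y_i=\{y:y+[0,h]e_i\subseteq Y_{i-1}\}$. Uniform finiteness on axis-parallel lines gives $\operatorname{vol}(Y_{i-1}\setminus Y_i)\le Ch$, with $C$ independent of $\xi,\varepsilon,h$. So any member of volume greater than $rCh$ contains a cube of side $h$, and hence a cube of the grid of mesh $h/2$.

Fix a small $h$. One of the finitely many grid cubes, $Q$, lies in some $Y(\xi,\varepsilon)$ for arbitrarily small $\varepsilon$. The set of these $\varepsilon$ is tame, so it contains an interval $(0,\varepsilon_0)$. Apply definable choice. ∎

**LEMMA 6.** *Let a tame family $f_\varepsilon:Q\to\mathbf R$ converge pointwise to $f$ as $\varepsilon\downarrow0$. For almost every $x$, the function $f$ and all $f_\varepsilon$ with small $\varepsilon$ are analytic near $x$, and $Jf_\varepsilon(x)\to Jf(x)$.*

*Proof.* The limit $f$ is tame. Analyticity follows from cell decomposition and (F). Put $g_\varepsilon=f_\varepsilon-f$. For almost every $x$, the derivative $\partial_ig_\varepsilon(x)$ has a limit in $[-\infty,\infty]$.

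Suppose this limit is positive on a set of positive measure. Then for some $\gamma,\varepsilon_0>0$, the tame set of $x$ such that $g_\varepsilon$ is $C^1$ near $x$ and $\partial_ig_\varepsilon(x)>\gamma$ for all $\varepsilon<\varepsilon_0$ has positive measure. It therefore contains a box. Integrating along a segment in the box contradicts $g_\varepsilon\to0$. Negative limits are excluded in the same way.

Thus first derivatives converge outside a tame null set, whose closure is also null. Repeat the argument for the first derivatives on the complement of this closure. ∎

### 3.4 The Hard Inputs

#### 3.4.1 Second derivatives reveal angles

Let $\partial_a$ denote differentiation in the height of point $a$. A configuration is *nondegenerate* if no three points are collinear.

**LEMMA 7.** *Let $P$ and $B$ be disjoint sets of indices. For almost every placement of $P\cup B$, and every nondegenerate completion to $n$ points,*
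$$\operatorname{td}\big(\partial_a\partial_bV(p):p\in P,\ \{a,b\}\subseteq B,\ a\ne b\big)\ \ge\ |P|\binom{|B|}2-4n .$$

*Proof.* Consider the $M=|P|\binom{|B|}2$ corresponding angles $\Theta_{apb}$. Collinearity has codimension two in $\mathbf R^3$. So the nondegenerate placements of $P\cup B$ form a connected open set, on which these angles are analytic.

Suppose $\sum q_{apb}\Theta_{apb}$ is constant. Fix one triple. Choose a placement of distinct points in which $p$ lies between $a$ and $b$ and no other triple is collinear. Move $p$ by $t$ perpendicular to the line. Then $\Theta_{apb}=\pi-\gamma|t|+O(t^2)$ with $\gamma>0$. Every other angle in the sum belongs to a different triple and is smooth at $t=0$. Hence $q_{apb}=0$.

Apply Lemma 3 to the functions $i\Theta_{apb}$. Their exponentials are algebraic in the coordinates. So some $M$ functions among the coordinates and the angles are algebraically independent. Each nonzero rational polynomial in these functions vanishes on a null set, and there are countably many such polynomials. Therefore, at almost every placement,
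$$\operatorname{td}(\text{coordinates of }P\cup B,\ \text{the }M\text{ angles})\ge M. \tag{1}$$

Also, $\partial_a\partial_b\Theta_{apb}\ne0$ almost everywhere. Indeed, it is analytic, and it equals $-1$ at $p=0$, $a=e_1$, $b=e_2$.

Fix a placement with both properties, and a completion. Let $\mathbb F$ be the algebraic closure of the field generated by the $3n$ coordinates and the means $\mu_p$. Its transcendence degree is at most $4n$. It contains all derivatives of positive order of all angles, since the derivative of arccos is algebraic. Only one angle at $p$ depends on both $a$ and $b$. Writing $\Theta=\Theta_{apb}$, we get
$$\partial_a\partial_bV(p)=\frac2N\Big((\Theta-\mu_p)\,\partial_a\partial_b\Theta+\partial_a\Theta\,\partial_b\Theta\Big)-2\,\partial_a\mu_p\,\partial_b\mu_p .$$
This has the form $\alpha\Theta+\beta$ with $\alpha,\beta\in\mathbb F$ and $\alpha\neq0$. Adjoining these derivatives to $\mathbb F$ thus adjoins all $M$ angles, and (1) gives the claim. ∎

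#### 3.4.2 A tie among linearly many points

Let $n$ be large, $m=\lfloor n/200\rfloor-1$ and $K=n-2m-2\ge0.99n$. Divide the points into *candidates* $p_0,\dots,p_m$, *satellites* $w_0,\dots,w_m$, and a *bulk* $B$ of $K$ points. Let $\theta\in\mathbf R^m$ list the heights of $w_1,\dots,w_m$, and let $x$ list the other $3n-m$ coordinates. Put
$$\eta_j(x,\theta)=V(p_j)-V(p_0),\qquad j=1,\dots,m.$$

**LEMMA 8.** *There are a closed cube $X\subset\mathbf R^{3n-m}$ and a tame map $\theta^*$, analytic near $X$, such that all configurations in $X\times\mathbf R^m$ are nondegenerate and, at every $(x,\theta^*(x))$ with $x\in X$:*

*(i) the top outliers are exactly the $m+1$ candidates;*

*(ii) the matrix $\partial_\theta\eta$ is invertible.*

*Proof.* In the horizontal unit circle, inscribe a regular $(m+1)$-gon with vertices $o_j$ and a regular $K$-gon with vertices $o'_i$. For small $\rho>0$, place $p_j$ at $o_j$, the bulk at the points $\rho o'_i$, and $w_j$ at $(1-\rho)o_j+\rho t_je_3$. Perturb the horizontal positions by at most $\rho^2$ so that no three horizontal projections are collinear. We examine the limit $\rho\to0$.

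*Candidates and satellites.* Seen from $p_j$, the bulk has limiting direction $u=-o_j$. Its own satellite has limiting direction $v(t_j)$, where $v(t)=(u+te_3)/\sqrt{1+t^2}$. The other $2m$ points have fixed horizontal limiting directions.

Let $F(v)$ be the variance of angles among these directions when the satellite's direction is replaced by $v$. Then
$$V(p_j)\to f(t_j):=F(v(t_j)),\qquad V(w_j)\to F(-v(t_j)).$$
By symmetry, these two functions of $t_j$ are the same for every $j$.

At least 98% of the pairs lie within the bulk and have angle zero. So for every $v$, the mean angle $\mu$ is at most $0.02\pi$, and $F(v)\le0.02\pi^2$.

Take $v\in\{-u,e_3\}$, with mean angle $\mu$. The variance $F(u)$ is at most the mean squared deviation of its angles from this same $\mu$. Only pairs containing the satellite change, so
$$N\big(F(v)-F(u)\big)\ge K\big((0.48\pi)^2-(0.02\pi)^2\big)-2m\pi^2>0 .$$
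The function $f$ is analytic on $(0,\infty)$, with limits $F(u)$ and $F(e_3)$ at the two ends. It is therefore nonconstant. Since also $F(u)<F(-u)$, we can fix a small $\tau>0$ with
$$f'(\tau)\ne0,\qquad f(\tau)<F(-v(\tau)).$$

*Bulk points.* The angles at a vertex of a regular $K$-gon are $\pi(i'-i)/K$ for $1\le i<i'\le K-1$. Their variance is $\pi^2(K-3)/(18K)$. At least 97% of the pairs seen from a bulk point lie within the bulk. By the law of total variance, its score exceeds $0.05\pi^2$ for large $n$ and small $\rho$.

*Solving for the tie.* Set $t_0=\tau$, and let $t=(t_1,\dots,t_m)$ range over a small closed cube around $(\tau,\dots,\tau)$. We claim that $V(p_j)\to f(t_j)$ in $C^1$ as a function of $t$.

For $i\neq j$, the derivative in $t_i$ is $O(\rho)$. This is because $w_i$ moves at speed $\rho$ and the gradient of $\Theta_{apb}$ in $a$ has norm $1/|a-p|$. For $i=j$, the derivatives converge because $v(t_j)$ is parallel to no horizontal direction.

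Hence $\eta$ converges in $C^1$ to $(f(t_j)-f(\tau))_{j=1}^m$. This map vanishes at $(\tau,\dots,\tau)$ and has an invertible Jacobian there. For small $\rho$, it follows that $\eta$ has a nearby zero with invertible Jacobian. At that zero, the satellites and the bulk have strictly larger scores than the candidates.

Fix such a $\rho$ and apply the implicit function theorem. The resulting $\theta^*$ is tame, being the locally unique solution of tame equations. Take $X$ small enough to preserve the strict inequalities, the invertibility and the condition on horizontal projections. ∎

**LEMMA 9.** *For large $n$ and almost every $x\in X$, we have $\operatorname{td}J\theta^*(x)\ge n^3/450$.*

*Proof.* Differentiate $\eta_j(x,\theta^*(x))=0$ in the heights of two distinct bulk points $a,b$. This expresses $\partial_a\partial_b\eta_j$ as an integer polynomial in $J\theta^*(x)$ and the numbers
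$$\partial_{\theta_i}\eta_j,\qquad\partial_{\theta_i}\partial_{\theta_l}\eta_j,\qquad\partial_{a'}\partial_{\theta_i}\eta_j\quad(a'\in B).$$
Over all indices, there are at most $m^2(1+m+K)\le m^2n$ of these.

Adjoin also the $\binom K2$ numbers $\partial_a\partial_bV(p_0)$. The resulting field contains $\partial_a\partial_bV(p_j)$ for every candidate. All coordinates of the candidates and the bulk belong to $x$, so Lemma 7 applies for almost every $x$. It gives
$$\operatorname{td}J\theta^*(x)\ge m\binom K2-m^2n-4n=\Big(\frac{0.99^2}{400}-\frac1{200^2}-o(1)\Big)n^3\ge\frac{n^3}{450}.\qquad∎$$

## 4. LOWER BOUND ANALYSIS

Set
$$s=\left\lfloor\frac{n^3}{1000\binom{k+3}3}\right\rfloor,\qquad D=3n+2s\binom{k+3}3 .$$
For large $n$ we have $D<n^3/450$.

### 4.1 A barrier for an execution path

Fix an analytic cell decomposition for each gate. A *trace* is a root-to-leaf path together with a choice, at each gate node, of the cell containing its arguments. A sign test likewise specifies a cell: $(-\infty,0)$, $\{0\}$ or $(0,\infty)$. A trace is *short* if its cost is at most $s$.

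The *shape* of a trace records its operations, operands, cells and output, but omits the values of its constants. We collect these constants in a vector $\xi\in\mathbf R^s$. There are finitely many short shapes. Every tree has at most $L$ short traces, where $L$ depends only on $n$ and $G$.

Fix a short shape. Let $U_\xi$ be the interior of the set of inputs that follow it with constants $\xi$. By tameness, passing to the interior discards only a null set.

**LEMMA 10.** *There is a tame family of continuous functions $\Phi_\xi:\mathbf R^{3n}\to[0,1]$ such that $\Phi_\xi$ is positive exactly on $U_\xi$. On $U_\xi$, the function $\Phi_\xi$ and all registers are analytic. At each point of $U_\xi$, their derivatives of orders $0$ to $3$ are integer polynomials in $D$ real numbers. The polynomials depend only on the shape.*

*Proof.* A cell $E$ is a graph over an open cell $E'$. Let $\hat E$ be the open cylinder of all points projecting into $E'$. A gate restricted to $E$ extends analytically to $\hat E$ by ignoring the other coordinates. Within $\hat E$, the cell $E$ is cut out by analytic equations.

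On $\hat E$, let $\beta_E$ be the product of $r/(1+r)$ over the finite slacks $r=y_i-l_i$ and $r=u_i-y_i$ defining $E'$. An empty product is 1. Put $\beta_E=0$ elsewhere. This function is positive and analytic on $\hat E$. It is continuous everywhere: at a boundary point, the factor of the first violated inequality tends to zero, and the other factors are at most 1.

Run the trace with the extended gates, requiring at each gate or test only that its arguments lie in $\hat E$. The inputs that pass form an open set $\Omega$, on which all registers are analytic. The inputs following the original trace are cut out of $\Omega$ by analytic equations. Hence $U_\xi$ is a union of connected components of $\Omega$.

On $U_\xi$, define $\Phi_\xi$ as the product, over all gates and tests, of $\beta_E$ evaluated at the arguments. Put $\Phi_\xi=0$ elsewhere. Continuity on $\Omega$ is clear. At an input outside $\Omega$, consider the first step that fails. Its arguments are continuous near that input, and its factor tends to zero there. So $\Phi_\xi$ is continuous.

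For the last assertion, apply the chain rule. The required numbers are the $3n$ inputs, the constants, and the derivatives of order at most 3 of each extended gate and each $\beta_E$ at its arguments. Each node contributes at most $2\binom{k+3}3$ numbers. ∎

### 4.2 Selecting the top outlier

Fix a short shape that outputs the index $q$. Call $\xi$ *$\varepsilon$-sound* if $V(q)\le\min_pV(p)+\varepsilon$ throughout $U_\xi\cap(X\times\mathbf R^m)$. For such $\xi$, put
$$Y(\xi,\varepsilon)=\{x\in X:\ (x,\theta)\in U_\xi\text{ for some }\theta\text{ with }|\theta-\theta^*(x)|\le\varepsilon\}.$$
For other $\xi$, put $Y(\xi,\varepsilon)=\emptyset$. This is a tame family.

**LEMMA 11.** *As $\varepsilon\downarrow0$, we have $\sup_\xi\operatorname{vol}Y(\xi,\varepsilon)\to0$.*

*Proof.* Suppose not, and take $Q$ and $\xi(\varepsilon)$ from Lemma 5. Abbreviate $U_\varepsilon=U_{\xi(\varepsilon)}$ and $\Phi_\varepsilon=\Phi_{\xi(\varepsilon)}$.

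Letting $\varepsilon\to0$ shows that $q$ is a top outlier at $(x,\theta^*(x))$ for $x\in Q$. So $q$ is a candidate. Redefine $\eta$ as the vector of differences $V(p)-V(q)$ over the other $m$ candidates. This is an invertible linear change, so $\partial_\theta\eta$ remains invertible on the graph of $\theta^*$.

*Step 1: confinement to a cone.* Let $x_0$ be the center of $Q$, and let $A=\partial_\theta\eta(x_0,\theta^*(x_0))$. Write $\Delta=\theta-\theta^*(x)$. Choose a small closed ball $Z$ around $\theta^*(x_0)$. Shrink $Q$ so that $\theta^*(Q)$ lies in the interior of $Z$ and
$$\|\eta(x,\theta)-A\Delta\|_1\le\tfrac14\|A\Delta\|_1\qquad\text{on }Q\times Z.$$
On $U_\varepsilon\cap(Q\times Z)$, soundness gives $\eta_j\ge-\varepsilon$ for all $j$. Hence $\sum_j\eta_j\ge\|\eta\|_1-2m\varepsilon$. With $\ell=A^{\mathsf T}(1,\dots,1)^{\mathsf T}$, we obtain on this set
$$\ell\cdot\Delta\ \ge\ \tfrac12\|A\Delta\|_1-2m\varepsilon\ \ge\ \gamma|\Delta|-2m\varepsilon, \tag{2}$$
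where $\gamma>0$ depends only on $A$.

*Step 2: moving to the apex.* Fix a small $\varepsilon$. The function
$$x\mapsto\max_{|\Delta'|\le\varepsilon}\Phi_\varepsilon(x,\theta^*(x)+\Delta')$$
is continuous and positive on $Q$. Let $\delta>0$ be its minimum, and put $\kappa=(\ln(1/\delta)+\operatorname{diam}Z)/\varepsilon$.

Take any $x\in Q$ and any $\lambda$ with $|\lambda-\kappa\ell|\le1$. Let $\theta$ maximize $\Phi_\varepsilon(x,\theta)e^{-\lambda\cdot\theta}$ over $Z$. The maximum is positive, so $(x,\theta)\in U_\varepsilon$.

Compare $\theta$ with a point $\theta^*(x)+\Delta'$, where $|\Delta'|\le\varepsilon$ and $\Phi_\varepsilon\ge\delta$. Since $\Phi_\varepsilon\le1$, we get $\lambda\cdot(\Delta-\Delta')\le\ln(1/\delta)$. By the choice of $\kappa$, this implies $\ell\cdot\Delta\le(|\ell|+1)\varepsilon$. Now (2) gives $|\Delta|\le C\varepsilon$, where $C=(|\ell|+1+2m)/\gamma$ is independent of $x$, $\lambda$ and $\varepsilon$.

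For small $\varepsilon$ the maximizer is therefore interior to $Z$. Writing $\Gamma_\varepsilon=\nabla_\theta\Phi_\varepsilon/\Phi_\varepsilon$, it satisfies $\Gamma_\varepsilon(x,\theta)=\lambda$.

*Step 3: a nonsingular tame choice.* For each $x$, Sard's theorem shows that almost every $\lambda$ is a regular value of $\Gamma_\varepsilon(x,\cdot)$. By Fubini's theorem, some $\lambda$ in the unit ball around $\kappa\ell$ is a regular value for almost every $x\in Q$. For this $\lambda$, the system
$$(x,\theta)\in U_\varepsilon,\quad|\theta-\theta^*(x)|\le C\varepsilon,\quad\Gamma_\varepsilon(x,\theta)=\lambda,\quad\det\partial_\theta\Gamma_\varepsilon(x,\theta)\ne0 \tag{3}$$
has a solution $\theta$ for all $x\in Q$ outside a set with empty interior.

The last property is a first-order condition on $(\varepsilon,\lambda)$. So we may choose a tame $\lambda(\varepsilon)$ that has it. We then choose a tame solution $\theta_\varepsilon(x)$ of (3), setting $\theta_\varepsilon(x)=\theta^*(x)$ where there is none. The exceptional pairs $(x,\varepsilon)$ form a tame null set, and $\theta_\varepsilon\to\theta^*$ pointwise.

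*Step 4: counting.* By (F) and Lemma 6, almost every $x\in Q$ has the following properties. For all small $\varepsilon$, the map $\theta_\varepsilon$ is analytic near $x$, and
$$\Gamma_\varepsilon(x',\theta_\varepsilon(x'))=\lambda(\varepsilon)\qquad\text{for all }x'\text{ near }x .$$
Moreover, $J\theta_\varepsilon(x)\to J\theta^*(x)$.

Differentiate the identity twice. Its right side does not depend on $x'$, and $\partial_\theta\Gamma_\varepsilon$ is invertible. So $J\theta_\varepsilon(x)$ is a fixed rational function over $\mathbf Q$ of the derivatives of $\Phi_\varepsilon$ of orders $0$ to $3$ at $(x,\theta_\varepsilon(x))$. By Lemma 10, it is a value of a fixed rational map in $D$ variables.

Lemma 4 now gives $\operatorname{td}J\theta^*(x)\le D<n^3/450$ for almost every $x\in Q$. This contradicts Lemma 9. ∎

*Proof of Theorem 2(a).* There are finitely many short shapes. So for all sufficiently small $\varepsilon$, Lemma 11 gives $\operatorname{vol}Y(\xi,\varepsilon)\le\operatorname{vol}(X)/(3L)$ for every short shape and every $\xi$.

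Draw $x$ uniformly from $X$, and draw $\theta$ uniformly from the ball of radius $\varepsilon$ around $\theta^*(x)$. This input distribution has a density.

By Fubini's theorem, almost every tree of the algorithm is correct on almost every input in $X\times\mathbf R^m$. The scores are continuous there and each $U_\xi$ is open, so every short trace of such a tree is $\varepsilon$-sound.

Outside a null event, an input following a short trace lies in its $U_\xi$, and then $x\in Y(\xi,\varepsilon)$. Summing over at most $L$ traces, the cost is at most $s$ with probability at most $1/3$. Some input therefore has expected cost at least $2s/3$. ∎

### 4.3 Estimating all scores

*Proof of Theorem 2(b).* Fix a closed cube $W\subset\mathbf R^{3n}$ of nondegenerate inputs. For a short shape with $n$ output registers, let $Y(\xi,\varepsilon)$ consist of the inputs in $W\cap U_\xi$ on which every output is within $\varepsilon$ of its score.

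Suppose $\sup_\xi\operatorname{vol}Y(\xi,\varepsilon)$ does not tend to zero. Lemma 5 gives a cube on which the outputs, with constants $\xi(\varepsilon)$, converge to the scores. By Lemmas 6, 10 and 4, the second derivatives of the scores have transcendence degree at most $D$ almost everywhere in that cube. This contradicts Lemma 7 with $|P|=m+1$ and $|B|=K$.

So for small $\varepsilon$, all these sets have volume at most $\operatorname{vol}(W)/(3L)$. On a uniform input from $W$, any tree is both correct and of cost at most $s$ with probability at most $1/3$. An algorithm that succeeds with probability $2/3$ thus exceeds cost $s$ with probability at least $1/3$. Some input has expected cost at least $s/3$. ∎

For large $n$, both parts hold with $c=1/\big(4000\binom{k+3}3\big)$.

## 5. COMPARISON WITH UPPER BOUNDS

Three elementary observations show where the cubic cost arises. They use arithmetic, comparisons, square roots and arccos.

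**The exponent is tight.** After computing the Gram matrix in $O(dn^2)$ operations, each angle takes constant time. Both exact problems therefore have complexity $\Theta(n^3)$ for $3\le d\le n$.

**Three dimensions are needed.** In the plane, sort the polar angles $\varphi_1\le\dots\le\varphi_{n-1}$ around $p$. For $i<j$, the angle is $\varphi_j-\varphi_i$ if this is at most $\pi$, and $2\pi-(\varphi_j-\varphi_i)$ otherwise. For each $i$, binary search finds where the formula changes. Prefix sums of $\varphi_j$ and $\varphi_j^2$ then give both moments. All scores take $O(n^2\log n)$ operations.

**Angles are harder than cosines.** The score of [11] is a rational function of the sums
$$\sum_{a,b}\alpha_a\alpha_b\langle a-p,b-p\rangle^r=\Big\|\sum_a\alpha_a(a-p)^{\otimes r}\Big\|^2,\qquad r=0,1,2,$$
where each weight $\alpha_a$ is a power of $|a-p|$. Diagonal terms can be subtracted separately. All these scores can thus be computed exactly in $O(n^2d^2)$ operations. In every fixed dimension $d\ge3$, the change from cosines to angles made in [14] raises the exact complexity from $O(n^2)$ to $\Theta(n^3)$.

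## 6. CONCLUSION

For real inputs in dimension $3\le d\le n$ and tame gates of bounded fan-in, evaluating every angle is optimal up to a constant factor for exact VOA. For zero-error algorithms this remains true when only the identity of the top outlier is wanted. Any subcubic estimator of the scores in this model must have a running time that depends on the accuracy.

Two questions remain open. Our proof gives no explicit $\varepsilon(n,G)$, so it says nothing about inverse-polynomial error or inputs of bounded bit length. Also, the selection bound needs each execution path to be sound. We have not determined whether the top outlier can be found faster with a constant probability of error.
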